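\documentclass[12pt, leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\usepackage{parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Prox}{Prox}

\begin{document}

\title[The energy threshold of AA-AEGD]
{The energy threshold of Anderson-accelerated AEGD for box-constrained strongly convex problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, He and Tian combined the energy-adaptive gradient method AEGD with a proximal step and safeguarded Anderson acceleration (AA) [arXiv:2211.08578]. The method depends on a shift $c$, customarily set to $1$. We study how large $c$ must be when an $L$-smooth, $\mu$-strongly convex function is minimized over a box and $\kappa=L/\mu$ is large. Let $f^*$ be the optimal value and $\Delta_0$ the initial gap. For every step size up to $\sqrt\kappa/L$, we construct a nonnegative least squares problem in three variables, with $f^*+c=(\frac18-\varepsilon)\kappa\Delta_0/\log\kappa$, on which the iterates converge to a non-stationary point for all AA parameters. Conversely, the iterates converge linearly to the minimizer, in any dimension, if $f^*+c\ge(\frac18+\varepsilon)\kappa\Delta_0/\log\kappa$, the step size is at most $1/L$, and every Lagrange multiplier is either zero or sufficiently large. The example meets this condition on the multipliers, so the constant $\frac18$ is sharp in that class. At step size $1/L$ the condition can be dropped if $\frac18$ is replaced by $9$. For step sizes up to $1/L$, a change to the energy update lowers the requirement to $f^*+c\ge4\Delta_0$.
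\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the box-constrained problem
\begin{equation}\label{prob}
\min_{x\in\Omega}f(x),\qquad \Omega=I_1\times\dots\times I_n,
\end{equation}
where the $I_i$ are closed intervals, possibly unbounded, and $f:\R^n\to\R$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$, denote the minimizer by $x^*$, and put $f^*=f(x^*)$. Projected gradient descent solves \eqref{prob} at a linear rate for every step size $0<\eta\le1/L$.

The method AEGD of Liu and Tian \cite{LT} adapts the step size by attaching an energy to each coordinate. With all operations taken elementwise, it computes
\begin{equation}\label{aegd}
v_k=\frac{\nabla f(x_k)}{2\sqrt{f(x_k)+c}},\qquad
r_{k+1}=\frac{r_k}{1+2\eta v_k^2},\qquad
y_{k+1}=x_k-2\eta r_{k+1}v_k,
\end{equation}
starting from $r_0=\sqrt{f(x_0)+c}\,\mathbf 1$. Without constraints, $x_{k+1}=y_{k+1}$. The energies decrease for every $\eta$, and the linear rates in \cite{LT} depend on their staying away from zero. For a smooth objective with bounded gradient, a small $\eta$ guarantees this for each admissible $c$ \cite[Lemma 3.11]{LT}. The shift has accordingly been regarded as a minor parameter, with default value $c=1$ \cite{LT,LNTY}.

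Liu, He and Tian \cite[Algorithm 3]{LHT} add to \eqref{aegd} a proximal step, periodic Anderson acceleration (AA) \cite{Anderson}, and a descent test intended to secure convergence. With $c=1$ they report fast convergence on box-constrained logistic regression and nonnegative least squares. They state no convergence theorem for this algorithm, and it is natural to ask whether the unconstrained theory carries over.

We show that it does not, and we quantify what is needed in its place. The relevant quantities are
\[
E=f^*+c>0,\qquad \Delta_0=f(x_0)-f^*.
\]
Our results are the following; in the first three, $\kappa$ is large in terms of $\varepsilon$.
\begin{itemize}
\item For every $\eta\le\sqrt\kappa/L$ there is a nonnegative least squares problem with $E=(\frac18-\varepsilon)\kappa\Delta_0/\log\kappa$ on which the algorithm never removes a fixed fraction of the initial gap (Theorem \ref{lower}). Thus no choice of a small step size, AA window or AA period gives a convergence guarantee.
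\item If $\eta\le1/L$, each multiplier is zero or larger than $\sqrt{8\Delta_0/\eta}$, and $E\ge(\frac18+\varepsilon)\kappa\Delta_0/\log\kappa$, then the algorithm converges linearly (Theorem \ref{upper}). This identifies the threshold for that class, including its constant (Corollary \ref{sharp}).
\item With arbitrary multipliers, $E\ge(9+\varepsilon)\kappa\Delta_0/\log\kappa$ suffices when $\eta=1/L$, or when $\eta\le1/L$ and AA is switched off. In these cases the threshold still has order $\kappa\Delta_0/\log\kappa$.
\item If the energy is charged only for the projected step, then $E\ge4\Delta_0$ and $\eta\le1/L$ suffice for every problem \eqref{prob} (Theorem \ref{repair}).
\end{itemize}

\subsection{Related work}
Energy-adaptive methods have been extended to preconditioned directions \cite{LNTY} and to other energy functions \cite{FL}. The former work handles constraints through the preconditioner, and its analysis concerns the whole space or affine constraints. We know of no earlier convergence theorem or lower bound for \eqref{aegd} followed by projection onto a box.

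The closest negative result is due to Bojovi\'c, Salzo and Pontil \cite{BSP}. They show that AdaGrad slows down on composite problems because it keeps accumulating a gradient that does not vanish at the solution. Proposition \ref{general} below reflects the same mismatch. In our main example, however, the coordinate that fails has zero partial derivative at the solution. It loses its energy during a transient, so the question is how much can be lost in a transient. Driving an adaptive step size by the displacement or by a projected gradient is an established remedy for AdaGrad-type methods \cite{ENV,GJT,WY}, and Section \ref{secrepair} transfers that idea to AEGD.

The descent test of \cite{LHT} follows Mai and Johansson \cite{MJ}, who also showed that unguarded AA can cycle on a strongly convex function; see \cite{QLD} for divergence with longer windows. Those failures are caused by the extrapolation. The failure studied here is caused by the energy update, and it occurs with the safeguard in place.

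\subsection{Organization}
Section \ref{secreview} recalls the algorithm and explains why we restrict attention to constraints. Section \ref{seclower} presents the counterexample. Section \ref{secupper} gives the matching convergence theorem and the modified update, and Section \ref{secconcl} concludes. The three theorems are proved in the appendices.

\section{Review of proximal AA-AEGD}\label{secreview}

Algorithm \ref{alg} restates \cite[Algorithm 3]{LHT} for minimizing $f+h$, where $h$ is proper, closed and convex. For \eqref{prob}, $h$ is the indicator function of $\Omega$ and $\Prox_{\eta h}$ is the projection $P_\Omega$.

\begin{algorithm}
\caption{Proximal AA-AEGD$(m,q)$ \cite{LHT}}\label{alg}
\begin{algorithmic}[1]
\Require $x_0=y_0$, shift $c$, step size $\eta$, window $m$, period $q$.
\For{$k=0,1,\dots$}
\State Compute $r_{k+1}$ and $y_{k+1}$ by \eqref{aegd}, and set $x_{k+1}=\Prox_{\eta h}(y_{k+1})$
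\If{$k$ is a positive multiple of $q$}
\State Form $y^{AA}_{k+1}$ by Anderson mixing of $y_{k-m},\dots,y_{k+1}$
\State $x^{AA}_{k+1}=\Prox_{\eta h}(y^{AA}_{k+1})$
\If{$f(x^{AA}_{k+1})\le f(x_k)-\frac\eta2\|\nabla f(x_k)\|^2$}
\State $x_{k+1}=x^{AA}_{k+1}$
\EndIf
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

We call step $k$ an \emph{Anderson step} if a candidate is accepted, and \emph{plain} otherwise. Our proofs never use how $y^{AA}_{k+1}$ is formed. They therefore cover every window and period, and every relaxation or regularization of the mixing.

A simple observation shows that the algorithm cannot handle a general regularizer.

\begin{proposition}\label{general}
Let $f\in C^1$, with $f+c>0$ along the iterates. If the iterates of Algorithm \ref{alg} converge to a point $\bar x$ with $0\in\nabla f(\bar x)+\partial h(\bar x)$, then $\bar x$ minimizes $h$.
\end{proposition}

\begin{proof}
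As in the energy identity of \cite{LT}, \eqref{aegd} gives, elementwise,
\[
(y_{k+1}-x_k)^2=2\eta r_{k+1}(r_k-r_{k+1})\le\eta(r_k^2-r_{k+1}^2).
\]
Hence $y_{k+1}-x_k\to0$. If infinitely many steps are plain, then $\bar x=\Prox_{\eta h}(\bar x)$. Otherwise the test in line 6 holds for all large $k$, which forces $\nabla f(\bar x)=0$. In both cases $0\in\partial h(\bar x)$.
\end{proof}

For $h=\|\cdot\|_1$ or $h=\frac12\|\cdot\|^2$, the algorithm therefore cannot converge to a nonzero solution. Indicator functions escape this obstruction, and the constraints in the experiments of \cite{LHT} are boxes.

From now on we consider \eqref{prob} with $x_0\in\Omega$ and $E>0$. Then $f+c>0$ on $\Omega$, which contains every point where $f$ is evaluated. We write
\begin{gather*}
g_k=\nabla f(x_k),\qquad g^*=\nabla f(x^*),\qquad \Delta_k=f(x_k)-f^*,\qquad \delta_k=\Delta_k-\Delta_{k+1},\\
F_k=\sqrt{E+\Delta_k},\qquad b_{k,i}=\frac{r_{k,i}}{F_0},\qquad t_{k,i}=\eta\,b_{k+1,i}\frac{F_0}{F_k}.
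\end{gather*}
Thus $b_{k,i}\in(0,1]$ is the fraction of its energy that coordinate $i$ retains, and $t_{k,i}$ is its effective step size: $y_{k+1,i}=x_{k,i}-t_{k,i}g_{k,i}$. The energy update has the two forms
\begin{equation}\label{loss}
b_{k+1,i}=\frac{b_{k,i}}{1+\eta g_{k,i}^2/(2F_k^2)},\qquad
b_{k,i}-b_{k+1,i}=\frac{t_{k,i}g_{k,i}^2}{2F_0F_k}\le\frac{t_{k,i}g_{k,i}^2}{2E}.
\end{equation}

The numbers $|g_i^*|$ are the Lagrange multipliers of \eqref{prob}. We call them \emph{separated} if
\begin{equation}\label{sep}
\text{for each } i,\qquad g_i^*=0\quad\text{or}\quad \eta\,(g_i^*)^2>8\Delta_0 .
\end{equation}
In particular, \eqref{sep} holds whenever $x^*$ is an interior point of $\Omega$.

\section{A lower bound on the shift}\label{seclower}

A coordinate that is pressed against its bound does not move, yet by \eqref{loss} it keeps losing energy. If it has to leave the bound later, too little energy may remain. We make this loss as large as possible. Put
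\[
a=\frac{2\mu L}{L+\mu},\qquad H=\frac{L+\mu}{2},\qquad \omega=\frac{L-\mu}{2\sqrt{\mu L}},
\]
and for $D,s,\Gamma>0$ consider, on $\Omega=[0,\infty)^3$, the least squares objective
\begin{equation}\label{example}
f(z)=\frac a2\,(z_1-\omega z_2-D)^2+\frac H2\,(z_2-s)^2+\frac L2\Big(z_3+\frac\Gamma L\Big)^2 .
\end{equation}
The leading $2\times2$ block of the Hessian has determinant $aH=\mu L$ and trace $a(1+\omega^2)+H=L+\mu$. So the Hessian has eigenvalues $\mu,L,L$. It is chosen so that the first coordinate axis is an extremal direction in Kantorovich's inequality \cite{Kantorovich}, that is, a direction making the largest possible angle with its image. The minimizer is $x^*=(D+\omega s,s,0)$, and $g^*=(0,0,\Gamma)$.

\begin{theorem}[Failure below the threshold]\label{lower}
For each $\varepsilon\in(0,\frac18)$ there is $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $0<\eta\le\sqrt\kappa/L$ and $E>0$. Then $D,s,\Gamma$ can be chosen so that, with $x_0=0$ and $c=E-f^*$, problem \eqref{example} satisfies \eqref{sep} and
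\begin{equation}\label{below}
E=\Big(\frac18-\varepsilon\Big)\frac{\kappa\,\Delta_0}{\log\kappa},
\end{equation}
and for all AA parameters the iterates of Algorithm \ref{alg} converge to a point $x_\infty$ with
\[
f(x_\infty)-f^*\ge\frac{\varepsilon^2}{16}\,\Delta_0 .
\]
If $\eta L\ge\kappa^{-1/2}$, then $E$ can be chosen so that $c=1$.
\end{theorem}

Appendix \ref{pflower} contains the proof.

\begin{remark}\label{twod}
The third variable is an ordinary active constraint. Its only role is to make the test in line 6, which uses the full gradient, reject every candidate. If AA is switched off, this variable can be deleted without changing the rest of the proof. What remains is a problem in two variables that does not depend on $\eta$ and has an interior minimizer. For $\eta\le1/L$, unconstrained AEGD solves it with the same $c$ and $x_0$, by Theorem \ref{repair} with $\Omega=\R^2$. So constraints that are inactive at the solution are enough to destroy convergence.
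\end{remark}

\section{Convergence above the threshold}\label{secupper}

\subsection{The matching bound}
The form of \eqref{below} has a simple explanation. In the example, $\sum_k\eta g_{k,2}^2\approx\kappa\Delta_0/4$ while the second coordinate waits at its bound. It then retains a fraction of about $\exp(-\kappa\Delta_0/(8E))$ of its energy. To finish its work it needs a fraction of about $1/\kappa$, up to logarithmic factors.

One might expect worse behavior in higher dimensions. A depleted coordinate moves slowly, so it could keep another coordinate waiting longer, which would then lose still more energy. An Anderson step could also displace a depleted coordinate. The next theorem shows that, under \eqref{sep}, neither effect changes the leading term.

\begin{theorem}[Convergence above the threshold]\label{upper}
For each $\varepsilon>0$ there is $\kappa_0$ with the following property. Apply Algorithm \ref{alg} to \eqref{prob}, in any dimension, with $\kappa\ge\kappa_0$ and $0<\eta\le1/L$. Suppose that
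\[
E\ge(\gamma+\varepsilon)\frac{\kappa\,\Delta_0}{\log\kappa},
\]
where either
\begin{itemize}
\item[(i)] $\gamma=\frac18$ and \eqref{sep} holds; or
\item[(ii)] $\gamma=9$, and either $\eta=1/L$ or all steps are plain.
\end{itemize}
Put $\theta=\frac12\exp\big(-(\gamma+\frac\varepsilon2)\kappa\Delta_0/E\big)$. Then $r_{k,i}\ge\theta\, r_{0,i}$ whenever $x_{k,i}\ne x_i^*$, and
\[
\Delta_k\le\Big(1-\frac{\theta\eta\mu}{16}\Big)^k\Delta_0,\qquad
\sum_{k=0}^\infty\Delta_k\le\frac{2\Delta_0}{\eta\mu}.
\]
\end{theorem}

Appendix \ref{pfupper} contains the proof. Its main point is geometric. If a coordinate has lost much energy at a bound, convexity forces the current sublevel set to be thin in that coordinate. The slow coordinates therefore have only a short distance to travel, wherever the accepted Anderson steps land.

Theorems \ref{lower} and \ref{upper} together give the threshold.

\begin{corollary}\label{sharp}
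Fix the AA parameters and $\eta\le1/L$. Let $R^*$ be the infimum of all $R$ such that Algorithm \ref{alg} converges to $x^*$ on every instance of \eqref{prob} that satisfies \eqref{sep} and $E\ge R\Delta_0$. Then
\[
R^*=\Big(\frac18+o(1)\Big)\frac{\kappa}{\log\kappa}\qquad\text{as }\kappa\to\infty,
\]
uniformly in $\eta$ and in the AA parameters. If $\eta=1/L$ and \eqref{sep} is omitted from the definition, then $\frac18-o(1)\le R^*\log\kappa/\kappa\le9+o(1)$.
\end{corollary}

\begin{remark}
One may always increase $L$ to $1/\eta$ and decrease $\mu$. Hence for every problem \eqref{prob} and every $\eta\le1/L$, case (ii) gives linear convergence when $E\ge10\kappa'\Delta_0/\log\kappa'$. Here $\kappa'$ is the larger of $1/(\eta\mu)$ and an absolute constant.
\end{remark}

\subsection{A modified energy update}\label{secrepair}
AEGD was derived in \cite{LT} from the elementwise relation $r_{k+1}-r_k=v_k(x_{k+1}-x_k)$. The projection in Algorithm \ref{alg} breaks this relation. To restore it, replace the updates of $r_{k+1}$ and $y_{k+1}$ in \eqref{aegd} by
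\begin{equation}\label{new}
\begin{gathered}
\tilde r_{k+1}=\frac{r_k}{1+2\eta v_k^2},\qquad y_{k+1}=x_k-2\eta\tilde r_{k+1}v_k,\\
r_{k+1}=r_k+v_k\big(P_\Omega(y_{k+1})-x_k\big).
\end{gathered}
\end{equation}
Then $0<\tilde r_{k+1}\le r_{k+1}\le r_k$, so the energies remain positive and monotone for every $\eta$. In each coordinate that the projection leaves unchanged, \eqref{new} agrees with \eqref{aegd}.

\begin{theorem}[Convergence of the modified method]\label{repair}
Apply Algorithm \ref{alg} with the update \eqref{new} to \eqref{prob}, with $0<\eta\le1/L$ and $E\ge4\Delta_0$. Then $r_{k,i}\ge r_{0,i}/2$ for all $k$ and $i$, and
\[
\Delta_k\le\Big(1-\frac{\eta\mu}{16\,(2+\eta B^2/E)}\Big)^k\Delta_0,\qquad B=\|g^*\|_\infty+\sqrt{2L\Delta_0}.
\]
\end{theorem}

Appendix \ref{pfrepair} contains the proof.

\section{Conclusion}\label{secconcl}

Under box constraints, the convergence of AA-AEGD depends on the shift $c$ in a way that a small step size cannot offset. For separated multipliers and $\eta\le1/L$, the worst-case requirement is $f^*+c\sim\kappa\Delta_0/(8\log\kappa)$. The modified update removes the dependence on $\kappa$ from this requirement.

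These are worst-case statements, asymptotic in $\kappa$, and they do not conflict with the good performance observed on particular data in \cite{LHT}. We have not optimized $\kappa_0$. Without \eqref{sep}, we have not determined the exact constant, nor the order of the threshold when AA is used with $\eta L\ll1$. Finally, Theorem \ref{lower} concerns the acceptance test as stated in \cite{LHT}; a test based on the projected step would need a separate analysis.

\appendix

\section{Proof of Theorem \ref{lower}}\label{pflower}

Throughout, $\kappa$ is large in terms of $\varepsilon$, and $o(1)$ is uniform in $\eta$ and $E$. Put $\xi=\varepsilon/2$, define $\Delta_0$ by \eqref{below}, and choose $D,s,\Gamma$ by
\[
\frac{aD^2}2=(1-\xi^2)\Delta_0,\qquad \frac{Hs^2}{2}=\xi^2\Delta_0,\qquad \eta\Gamma^2=9\Delta_0 .
\]
Then $f(0)-f^*=\Delta_0$ and \eqref{sep} holds. Moreover $c=E-9\Delta_0/(2\eta L)$. If $\eta L\ge\kappa^{-1/2}$, this is a positive multiple of $E$, so $c=1$ for a suitable $E$.

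Let $\rho=F_0/\sqrt E=1+o(1)$, so that $t_{k,i}\le\rho\eta\, b_{k+1,i}$. The first two partial derivatives satisfy
\begin{equation}\label{grad}
g_{k,1}=a(x_{k,1}-\omega x_{k,2}-D),\qquad g_{k,2}+\omega g_{k,1}=-H(s-x_{k,2}).
\end{equation}

\textbf{Step 1: descent.}
Suppose that $\Delta_k\le\Delta_0$ and $x_{k,3}=0$. Then $\frac\eta2\|g_k\|^2\ge\frac\eta2\Gamma^2>\Delta_k$, so no feasible point passes the test. Thus step $k$ is plain, and $x_{k+1,3}=0$. Since $at_{k,1}\le2\rho/\sqrt\kappa\le\frac12$, the number $y_{k+1,1}$ is a convex combination of $x_{k,1}$ and $D+\omega x_{k,2}$. So the projection does not change it.

Let $d=x_k-x_{k+1}$, and suppose in addition that
\begin{equation}\label{either}
d_2=0\qquad\text{or}\qquad Lt_{k,2}\le\tfrac12 .
\end{equation}
The Hessian is positive definite, with first diagonal entry $a$ and second at most $L$. Therefore
\[
d^\top\nabla^2f\,d\le2ad_1^2+2Ld_2^2\le\frac{d_1^2}{t_{k,1}}+\frac{d_2^2}{t_{k,2}}\le g_k\cdot d ,
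\]
and so $\delta_k\ge\frac12g_k\cdot d\ge\frac12t_{k,1}g_{k,1}^2$.

By induction, if \eqref{either} holds at all steps $k<j$, then these steps are plain and do not increase $f$. By \eqref{loss}, $b_{j,1}\ge1-\Delta_0/E\ge\frac12$, whence
\begin{equation}\label{first}
t_{k,1}\ge\frac\eta2\quad(k<j),\qquad \sum_{k<j}\eta g_{k,1}^2\le4\Delta_0 .
\end{equation}

\textbf{Step 2: the loss at the bound.}
Let $\tau$ be the first index with $g_{\tau,2}<0$. Until then the second coordinate stays at $0$, so \eqref{either} holds for $k<\tau$. Put $w_k=a\omega(D-x_{k,1})$ and $\bar w=Hs$. By \eqref{grad},
\[
g_{k,2}=w_k-\bar w\quad(k\le\tau),\qquad w_{k+1}=(1-at_{k,1})w_k\quad(k<\tau).
\]
Since $a\omega^2=H(\frac{\kappa-1}{\kappa+1})^2$, we have
\[
w_0^2=2a\omega^2(1-\xi^2)\Delta_0\le2L\Delta_0,\qquad
\frac{\bar w}{w_0}=\frac{\kappa+1}{\kappa-1}\,\frac{\xi}{\sqrt{1-\xi^2}}\le2\xi .
\]
Thus $\tau\ge1$, and $\tau$ is finite by \eqref{first}.

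For $k<\tau$ we have $\eta\ge t_{k,1}/\rho=(w_k-w_{k+1})/(\rho a w_k)$. The function $(w-\bar w)^2/w$ increases for $w\ge\bar w$, and $w_\tau<\bar w$. Hence
\begin{align*}
\sum_{k<\tau}\eta g_{k,2}^2
&\ge\frac1{\rho a}\int_{\bar w}^{w_0}\frac{(w-\bar w)^2}{w}\,dw
\ge\frac{w_0^2-4\bar ww_0}{2\rho a}\\
&\ge(1-8\xi)(1-\xi^2)\frac{\omega^2\Delta_0}{\rho}
\ge\big(1-9\xi-o(1)\big)\frac{\kappa\Delta_0}{4},
\end{align*}
where we used $\omega^2=(\kappa-1)^2/(4\kappa)$.

Each term of the sum is at most $\eta w_0^2\le2\sqrt\kappa\,\Delta_0=o(E)$, and $F_k^2=(1+o(1))E$. So \eqref{loss} and the inequality $\log(1+y)\ge y/(1+y)$ give
\[
\log\frac1{b_{\tau,2}}\ge\big(1-9\xi-o(1)\big)\frac{\kappa\Delta_0}{8E}
=\frac{1-\frac92\varepsilon-o(1)}{1-8\varepsilon}\,\log\kappa .
\]
As $(1-8\varepsilon)(1+3\varepsilon)<1-\frac92\varepsilon$, we obtain
\begin{equation}\label{small}
b:=b_{\tau,2}\le\kappa^{-1-3\varepsilon}.
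\end{equation}

\textbf{Step 3: the stall.}
For $k\ge\tau$ we have $t_{k,2}\le\rho\eta b$, so $Lt_{k,2}\le\frac12$. Thus \eqref{either} holds at every step, and \eqref{first} holds for every $j$. By \eqref{loss},
\[
\sum_{k\ge\tau}t_{k,2}g_{k,2}^2\le2F_0^2b\le4Eb .
\]
Suppose that $x_{k,2}\le s/2$ for $\tau\le k\le j$. For these $k$, \eqref{grad} gives $Hs/2\le|g_{k,2}|+\omega|g_{k,1}|$. Multiplying by $|g_{k,2}|$ and using $\omega^2\le\kappa/4$, we get
\[
\frac{Hs}2\,|g_{k,2}|\le\frac32\,g_{k,2}^2+\frac\kappa8\,g_{k,1}^2 .
\]
Multiply by $t_{k,2}$ and sum. Since $E\le\kappa\Delta_0/8$,
\[
\frac{Hs}{2}\sum_{k=\tau}^jt_{k,2}|g_{k,2}|\le6Eb+\frac\kappa8\,\rho b\cdot4\Delta_0\le2\kappa\Delta_0b .
\]
Now $Hs^2/2=\xi^2\Delta_0$ and \eqref{small} yield
\[
x_{j+1,2}\le\sum_{k=\tau}^j|x_{k+1,2}-x_{k,2}|\le\frac{2\kappa^{-3\varepsilon}}{\xi^2}\,s\le\frac s2 .
\]
By induction this holds for all $j\ge\tau$. So $x_{k,2}$ converges to a limit that is at most $s/2$. By \eqref{first}, $g_{k,1}\to0$, so $x_{k,1}$ converges too. The limit satisfies
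\[
f(x_\infty)-f^*\ge\frac H2\Big(\frac s2\Big)^2=\frac{\varepsilon^2}{16}\,\Delta_0 ,
\]
as claimed. \qed

\section{Proof of Theorem \ref{upper}}\label{pfupper}

\subsection{One projected step}
We use the following standard inequalities \cite[Theorems 2.1.5 and 2.1.12]{Nesterov}. If $g$ and $g'$ are the gradients at $x$ and $x'$, then
\begin{gather}
\frac{\|g-g'\|^2}{2L}\le f(x)-f(x')-g'\cdot(x-x')\le\frac L2\|x-x'\|^2,\label{smooth}\\
(g-g')\cdot(x-x')\ge Z(x-x',g-g')^2,\notag
\end{gather}
where $Z$ is the norm on $\R^n\times\R^n$ given by
\[
Z(e,u)^2=\frac{\mu L\|e\|^2+\|u\|^2}{L+\mu}.
\]
For $x\in\Omega$ and $e=x-x^*$, optimality gives $g^*\cdot e\ge0$. Together with these inequalities and strong convexity, this implies
\begin{gather}
\frac\mu2\|e\|^2\le f(x)-f^*\le\frac{\|g\|^2}{2\mu},\qquad \|g-g^*\|^2\le2L\,(f(x)-f^*),\label{gap}\\
g\cdot e\ge\max\big\{f(x)-f^*,\ \mu\|e\|^2,\ Z(e,g-g^*)^2\big\}.\label{inner}
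\end{gather}

Now fix $x\in\Omega$ and step sizes $0<t_i\le3/(2L)$, and let $x'=P_\Omega(x-tg)$, the product being elementwise. Put
\[
d=x-x',\qquad p_i=\frac{d_i}{t_i},\qquad \nu=g-p,\qquad \delta=f(x)-f(x'),\qquad e'=x'-x^*.
\]
The vector $\nu$ is the part of the gradient removed by the projection. We also set
\[
\|z\|_t^2=\sum_it_iz_i^2,\qquad \|z\|_*^2=\sum_i\frac{z_i^2}{t_i},\qquad T=\frac{g\cdot e+g'\cdot e'}2 .
\]

\begin{lemma}\label{step}
With this notation, the following hold.
\begin{itemize}
\item[(a)] $0\le\nu_id_i\le g_id_i$ for all $i$, $\ g\cdot d\le4\delta$, and $L\|d\|^2\le6\delta$.
\item[(b)] $T\le2\delta+\sqrt\delta\,\|e'\|_*$.
\item[(c)] If $z\in\Omega$ and $f(z)\le f(x')$, then $\sum_i|\nu_i|\,|z_i-x'_i|\le4\sqrt\delta\,\|z-x'\|_*$.
\item[(d)] If $0<\underline t\le1/L$ and $t_i\ge\underline t$ whenever $e_i'\ne0$, then $\delta\ge\mu\underline t\,(f(x)-f^*)/16$.
\end{itemize}
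\end{lemma}

\begin{proof}
Each $p_i$ lies between $0$ and $g_i$. This gives the first claim of (a), and also $\|p\|_t^2\le g\cdot d$. If $\nu_i>0$ then $x_i'$ is the left endpoint of $I_i$, and if $\nu_i<0$ it is the right endpoint. Hence
\begin{equation}\label{normal}
\nu_i(z_i-x_i')=|\nu_i|\,|z_i-x_i'|\qquad\text{for all }z\in\Omega .
\end{equation}

(a) We have $L\|d\|^2\le\frac32\|p\|_t^2\le\frac32g\cdot d$. By \eqref{smooth}, $\delta\ge g\cdot d-\frac L2\|d\|^2\ge\frac14g\cdot d$.

(b) Let $\bar p=p+\frac12(g'-g)=\frac12(g+g')-\nu$. By the left inequality in \eqref{smooth},
\[
\|\bar p\|_t^2=\|p\|_t^2+d\cdot(g'-g)+\tfrac14\|g'-g\|_t^2\le g'\cdot d+\frac{\|g'-g\|^2}{2L}\le\delta .
\]
Now $T=\frac12g\cdot d+\bar p\cdot e'+\nu\cdot e'$, and $\nu\cdot e'\le0$ by \eqref{normal}. The claim follows from (a) and the Cauchy--Schwarz inequality.

(c) Since $g'-\nu=2\bar p-p$, we have $\|g'-\nu\|_t\le4\sqrt\delta$. Convexity gives $g'\cdot(z-x')\le0$, so $\nu\cdot(z-x')\le(\nu-g')\cdot(z-x')$. Now use \eqref{normal} and the Cauchy--Schwarz inequality.

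(d) By \eqref{inner}, $\|e'\|_*^2\le2T/(\mu\underline t)$. If $T>4\delta$, then (b) gives $T/2\le\sqrt{2\delta T/(\mu\underline t)}$, that is, $T\le8\delta/(\mu\underline t)$. This bound also holds if $T\le4\delta$. Finally, $f(x)-f^*\le2T$ by \eqref{inner}.
\end{proof}

\subsection{Energy losses and settled coordinates}
We may assume $\Delta_0>0$. For large $\kappa$ we have $E\ge\Delta_0$, so $t_{k,i}\le\sqrt2\,\eta\le\frac32\eta$. Thus Lemma \ref{step} applies at each plain step $k$; we write $d_k,\nu_k,T_k$ for its quantities. At an Anderson step, the test and \eqref{gap} give
\begin{equation}\label{aastep}
\delta_k\ge\frac\eta2\|g_k\|^2\ge\eta\mu\Delta_k .
\end{equation}
So $\Delta_k$ is nonincreasing, and $t_{k,i}\ge\eta\,b_{k+1,i}$.

Say that coordinate $i$ is \emph{clipped at step $k$} if the step is plain and $\nu_{k,i}\ne0$. Set $\nu_k=0$ at Anderson steps. At an Anderson step, $t_{k,i}g_{k,i}^2\le3\delta_k$ by \eqref{aastep}. At a plain step,
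\[
t_{k,i}g_{k,i}^2=g_{k,i}d_{k,i}+\nu_{k,i}d_{k,i}+t_{k,i}\nu_{k,i}^2 .
\]
Hence \eqref{loss} and Lemma \ref{step}(a) give
\begin{align}
b_{k,i}-b_{k+1,i}&\le2\delta_k/E&&\text{if $i$ is not clipped at step $k$},\label{free}\\
b_{k,i}-b_{k+1,i}&\le(4\delta_k+\eta\nu_{k,i}^2)/E&&\text{in all cases}.\label{all}
\end{align}

Put $\Lambda=1/\eta$ in case (i) and $\Lambda=L$ in case (ii). Then $L\le\Lambda\le1/\eta$, and either $\Lambda=1/\eta$ or all steps are plain. Suppose that
\begin{equation}\label{large}
(g_i^*)^2>8\Lambda\Delta_k .
\end{equation}
Then $x_i^*$ is the endpoint of $I_i$ toward which $-g_i^*$ points, and $|g_{k,i}-g_i^*|<|g_i^*|/2$ by \eqref{gap}. So $g_{k,i}$ has the sign of $g_i^*$, and $g_{k,i}^2>2\Lambda\Delta_k$. Step $k$ is therefore plain: if $\Lambda=1/\eta$, no feasible point can pass the test.

Call $i$ \emph{settled at time $k$} if \eqref{large} holds and $x_{k,i}=x_i^*$. By the preceding paragraph, a settled coordinate stays settled. Likewise, a coordinate that satisfies \eqref{large} and is clipped at step $k$ is settled at time $k+1$. Consequently, if $i$ is clipped at step $k$ and is unsettled at some later time, then
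\begin{equation}\label{unsettled}
(g_i^*)^2\le8\Lambda\Delta_k,\qquad\text{and so, by \eqref{gap},}\qquad g_{k,i}^2\le18\Lambda\Delta_k .
\end{equation}

\subsection{The induction}
We prove the following statement by induction on $\tau$:
\begin{equation}\label{hyp}
b_{k,i}\ge\theta\qquad\text{for all $k\le\tau$ and all $i$ unsettled at time $k$}.
\end{equation}
It holds for $\tau=0$. Assume it for some $\tau$. Below, each $o(1)$ is bounded by a function of $\kappa$ and $\varepsilon$ alone that tends to zero as $\kappa\to\infty$. In particular it does not depend on $\tau$, $n$, $\eta$ or $f$.

Let $\zeta=\Delta_0/(\theta E)$. The hypothesis on $E$ gives $\theta\ge\frac12\kappa^{-\sigma}$, where $\sigma=(\gamma+\frac\varepsilon2)/(\gamma+\varepsilon)<1$. Since $(1+\log y)/y$ decreases for $y\ge1$,
\begin{equation}\label{zeta}
\zeta\Big(1+\log\frac E{\Delta_0}\Big)=O\big(\kappa^{\sigma-1}\log^2\kappa\big)=o(1).
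\end{equation}

\textbf{Step 1: depleted coordinates are close to their optimal values.}
Define the norms $\|z\|_{(k)}^2=\sum_iz_i^2/b_{k,i}$, which are nondecreasing in $k$. At a plain step $k$, the norm in Lemma \ref{step} satisfies $\|z\|_*\le\eta^{-1/2}\|z\|_{(k+1)}$. Put
\[
e_j=x_j-x^*,\qquad W_j=\|e_j\|_{(j)}^2-\|e_j\|^2,\qquad M=\max_{j\le\tau}\|e_j\|_{(j)}^2 .
\]
Let $k<j\le\tau$, with step $k$ plain. Apply Lemma \ref{step}(c) with $z=x_j$ and with $z=x^*$. Since $\|x_j-x_{k+1}\|_{(k+1)}\le2\sqrt M$ and $\|e_{k+1}\|_{(k+1)}\le\sqrt M$, the triangle inequality gives
\[
\sum_i|\nu_{k,i}|\,|e_{j,i}|\le12\sqrt{\delta_kM/\eta},\qquad\text{hence}\qquad
\sum_i\eta\,\nu_{k,i}^2e_{j,i}^2\le144\,\delta_kM .
\]
Settled coordinates have $e_{j,i}=0$. So \eqref{hyp} and \eqref{all} give
\[
W_j\le\frac1\theta\sum_i(1-b_{j,i})e_{j,i}^2
\le\frac1{\theta E}\sum_{k<j}\sum_i(4\delta_k+\eta\nu_{k,i}^2)\,e_{j,i}^2\le148\,\zeta M .
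\]
By \eqref{gap}, $M\le2\Delta_0/\mu+148\zeta M$. Hence $M\le4\Delta_0/\mu$ for large $\kappa$, and
\begin{equation}\label{W}
W_j\le\min\Big\{w,\ \frac{\|e_j\|^2}\theta\Big\}\quad(j\le\tau),\qquad\text{where }w=\frac{592\,\zeta\Delta_0}{\mu}.
\end{equation}

\textbf{Step 2: the accumulated gradient.}
We claim that
\begin{equation}\label{sums}
\begin{aligned}
\sum_{k<\tau,\ k\text{ plain}}\eta\|g_k-g^*\|^2&\le\Big(\frac14+o(1)\Big)\kappa\Delta_0,\\
\sum_{k<\tau}\Delta_k&\le(1+o(1))\frac{\Delta_0}{\eta\mu}.
\end{aligned}
\end{equation}
Fix a plain step $k<\tau$, and write $u=g_k-g^*$ and $Z_k=Z(e_{k+1},u)$. By Lemma \ref{step}(a), both $Z(d_k,0)$ and $Z(0,g_k-g_{k+1})$ are at most $\sqrt{6\delta_k}$. By \eqref{inner}, at least one of $Z(e_k,g_k-g^*)$ and $Z(e_{k+1},g_{k+1}-g^*)$ is at most $\sqrt{T_k}$. Also $2T_k\ge\Delta_k+\Delta_{k+1}$. Therefore
\begin{equation}\label{ZT}
Z_k\le\sqrt{T_k}+\sqrt{6\delta_k},\qquad \Delta_k\le T_k+\delta_k/2 .
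\end{equation}

Suppose first that $T_k\le\sqrt\kappa\,\delta_k$. Then $\eta\|u\|^2\le2Z_k^2\le8\sqrt\kappa\,\delta_k$ and $\Delta_k\le2\sqrt\kappa\,\delta_k$. Such steps contribute $O(\sqrt\kappa\,\Delta_0)$ to each sum in \eqref{sums}. This is absorbed by the $o(1)$ terms, because $1/(\eta\mu)\ge\kappa$.

Suppose now that $T_k>\sqrt\kappa\,\delta_k$. Then Lemma \ref{step}(b) and \eqref{ZT} give
\begin{gather*}
\eta\le(1+o(1))\,\delta_k\,\frac{\|e_{k+1}\|^2+W_{k+1}}{T_k^2},\\
Z_k^2\le(1+o(1))T_k,\qquad \Delta_k\le(1+o(1))T_k .
\end{gather*}
By the definition of $Z$ and the inequality of arithmetic and geometric means,
\[
\|u\|^2\|e_{k+1}\|^2\le\frac{(\kappa+1)^2}{4\kappa}Z_k^4,\qquad
\|u\|^2\le2LZ_k^2,\qquad
\|e_{k+1}\|^2\le\frac{1+1/\kappa}{\mu}Z_k^2 .
\]
Combining these estimates, we obtain
\begin{equation}\label{perstep}
\begin{aligned}
\eta\|u\|^2&\le(1+o(1))\,\delta_k\Big(\frac\kappa4+2L\,\frac{W_{k+1}}{T_k}\Big),\\
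\eta\Delta_k&\le(1+o(1))\,\delta_k\Big(\frac1\mu+\frac{W_{k+1}}{T_k}\Big).
\end{aligned}
\end{equation}

It remains to sum the terms containing $W_{k+1}$. By \eqref{inner}, $2T_k$ is at least $\Delta_k$ and at least $\mu\|e_{k+1}\|^2$. So \eqref{W} gives
\[
\frac{W_{k+1}}{T_k}\le2\psi(\Delta_k),\qquad \psi(y)=\min\Big\{\frac wy,\ \frac1{\mu\theta}\Big\}.
\]
The function $\psi$ is nonincreasing, and $\delta_k$ is the length of $[\Delta_{k+1},\Delta_k]$. Splitting the integral at $y=\Delta_0^2/E$ and using \eqref{zeta}, we find
\[
\sum_k\delta_k\psi(\Delta_k)\le\int_0^{\Delta_0}\psi(y)\,dy
\le\frac{\zeta\Delta_0}{\mu}+w\log\frac{E}{\Delta_0}=o(1)\,\frac{\Delta_0}\mu .
\]
Summing \eqref{perstep}, and using \eqref{aastep} for the Anderson steps in the second sum, proves \eqref{sums}.

\textbf{Step 3: closing the induction.}
Let $i$ be unsettled at time $\tau+1$. Let $S$ be the sum of $\eta g_{k,i}^2$ over the steps $k\le\tau$ at which $i$ is clipped. Each of these steps satisfies \eqref{unsettled}. In particular, the step $k=\tau$ contributes at most $18\Delta_0$.

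In case (i), if there is any such step, then \eqref{unsettled} and \eqref{sep} force $g_i^*=0$. The terms with $k<\tau$ are then bounded by the first sum in \eqref{sums}. In case (ii), these terms total at most $18\eta L\sum_{k<\tau}\Delta_k$. In both cases
\[
S\le(2\gamma+o(1))\,\kappa\Delta_0\le(2\gamma+\varepsilon)\,\kappa\Delta_0 .
\]
By \eqref{loss}, a step at which $i$ is clipped multiplies $b_{k,i}$ by a factor between $\exp(-\eta g_{k,i}^2/(2E))$ and $1$. By \eqref{free}, the other steps subtract at most $2\Delta_0/E$ in total. Therefore
\[
b_{\tau+1,i}\ge e^{-S/(2E)}-\frac{2\Delta_0}E\ge2\theta-2\zeta\theta\ge\theta ,
\]
and \eqref{hyp} holds for every $\tau$.

A coordinate with $x_{k,i}\ne x_i^*$ is unsettled, so the stated bound on $r_{k,i}$ follows. Lemma \ref{step}(d) with $\underline t=\eta\theta$, together with \eqref{aastep}, gives $\delta_k\ge\theta\eta\mu\Delta_k/16$ at every step. Letting $\tau\to\infty$ in \eqref{sums} gives the bound on $\sum_k\Delta_k$. \qed

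\section{Proof of Theorem \ref{repair}}\label{pfrepair}

The effective step sizes are now $t_{k,i}=\eta\tilde r_{k+1,i}/F_k\le\eta F_0/\sqrt E\le\frac32\eta$. So Lemma \ref{step} applies at plain steps, \eqref{aastep} holds at Anderson steps, and $\Delta_k$ is nonincreasing.

Let $d_k=x_k-P_\Omega(y_{k+1})$ and $b_{k,i}=r_{k,i}/F_0$. By \eqref{new},
\[
b_{k,i}-b_{k+1,i}=\frac{g_{k,i}d_{k,i}}{2F_0F_k}.
\]
At a plain step, $g_{k,i}d_{k,i}\le4\delta_k$ by Lemma \ref{step}(a). At an Anderson step, $g_{k,i}d_{k,i}\le t_{k,i}g_{k,i}^2\le3\delta_k$. Hence $b_{k,i}\ge1-2\Delta_0/E\ge\frac12$.

By \eqref{gap}, $|g_{k,i}|\le B$, and so
\[
t_{k,i}=\frac{\eta\,b_{k,i}F_0/F_k}{1+\eta g_{k,i}^2/(2F_k^2)}\ge\frac{\eta}{2+\eta B^2/E}.
\]
Lemma \ref{step}(d) and \eqref{aastep} now give the stated rate. \qed

\end{document}
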